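\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rL}{\mathrm{L}}
\newcommand{\te}{\theta}
\newcommand{\Te}{\Theta}
\newcommand{\hte}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}

\title{\textsf{A direct proof of strong consistency\\ for asymptotic M-estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This note gives a proof in a few lines of the theorem of Chafa\"\i\ and
  Concordet on the strong consistency of asymptotic $M$-estimators. A single
  inequality shows that each wrong parameter has a neighborhood which the
  estimator visits only finitely often. The proof needs no intermediate lemma,
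  no finite covering, and no convergence of the empirical contrast as a
  function of the parameter.
\end{abstract}

\section{Introduction}

Most proofs of consistency that avoid derivatives descend from Wald's note
\cite{wald} on maximum likelihood. His method was developed by Kiefer and
Wolfowitz \cite{kw} and Perlman \cite{perlman}, among many others. It is
presented in the books of Ferguson \cite[Chapters 16 and 17]{ferguson} and van
der Vaart \cite[Theorem 5.14]{vdv}, and recent extensions can be found in
\cite{bss,rs}. It has a local part, which bounds the contrast near a wrong
parameter by its supremum over a small neighborhood. It also has a global
part, which combines finitely many such bounds into a uniform one.

Wald compares every parameter with the true one, and the resulting
integrability condition often fails in nonparametric models. Wang \cite{wang}
let the point of comparison depend on the parameter, and Pfanzagl
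\cite{pfanzagl} used this idea for concave models. Chafa\"\i\ and Concordet
\cite{cc} turned it into a theorem on general $M$-estimators, in which the
comparison is made by a continuous map $a^*$ of the parameter space. Their
proof keeps both parts of Wald's method and goes through three lemmas.

A second approach rests on epi-convergence, see Artstein and Wets \cite{aw},
Hess \cite{hess}, Korf and Wets \cite{korf}, and Royset and Wets \cite{rw}.
One first derives a law of large numbers for random functions from countably
many scalar ones. One then uses it to locate the cluster points of approximate
optimizers.

Both approaches prove a statement about the whole empirical contrast before
they turn to the estimator. Our purpose is to prove the theorem of \cite{cc}
without this stage. We apply the local bound to the estimator at once, and
keep only the conclusion that a certain open set is visited finitely often.
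Conclusions of this kind involve no constants, so nothing has to be made
uniform when they are put together. The ingredients are not ours: the local
suprema are Wald's, the moving point of comparison comes from
\cite{wang,pfanzagl,cc}, and countable families of neighborhoods and cluster
points are standard in epi-convergence. The contribution is the shorter
argument. Remark \ref{rm:compare} lists what it removes from the proofs known
to us.

Throughout, $\Te$ is a Hausdorff space with a countable base, and $\te^*$ is a
point of $\Te$. The observations $X_1,X_2,\ldots$ are i.i.d.\ with law $P^*$
on a measurable space $\cX$. For a function $Z$ on $\cX$, we write
$\dP_nZ:=\frac1n\sum_{i=1}^nZ(X_i)$. If $Z$ is measurable and its positive
part $Z^+$ is integrable, we write $P^*Z:=\int Z\,dP^*\in[-\infty,+\infty)$.
Let $m:\Te\times\cX\to\dR$ be such that each $m_\te:=m(\te,\cdot)$ is
measurable, and let $M_n(\te):=\dP_nm_\te$ be the empirical contrast.
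Estimators $\hte_n$ with values in $\Te$ form a \emph{sequence of asymptotic
$M$-estimators} when, almost surely (a.s.),
\begin{equation}\label{eq:ame}
  \eps_n:=\sup_\Te M_n-M_n(\hte_n)\longrightarrow0.
\end{equation}
The sequence is \emph{strongly consistent} when $\hte_n\to\te^*$ a.s.

\section{Main result and corollaries}

The statement to be proved is \cite[Theorem 2.1]{cc}.

\begin{thm}[Chafa\"\i-Concordet]\label{th:main}
  Let $\Te$ be compact, and suppose the following.
  \begin{itemize}
  \item[\textbf{(A1)}] The function $\te\mapsto m(\te,x)$ is continuous for
    $P^*$-almost every $x$.
  \item[\textbf{(A2)}] For some continuous map $a^*:\Te\to\Te$, every
    $\te\neq\te^*$ admits a neighborhood $V$ and a function $H\in\rL^1(P^*)$
    such that
    $$
    \sup_{t\in V}\,(m_t-m_{a^*(t)})\leq H\quad P^*\text{-a.e.}
    \qquad\text{and}\qquad
    P^*(m_\te-m_{a^*(\te)})<0.
    $$
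  \end{itemize}
  Then \eqref{eq:ame} implies that $\hte_n\to\te^*$ a.s.
\end{thm}

\begin{proof}
  See Section \ref{se:proof}.
\end{proof}

In \cite{cc}, the supremum in (A2) is required to have an integrable positive
part, and this positive part can serve as $H$. As in \cite{cc}, the map $a^*$
may depend on $\te^*$, the mean in (A2) may be $-\infty$, and no $m_\te$ needs
to be integrable.

\begin{rem}[The value $-\infty$]\label{rm:infinite}
  The theorem and its proof are unchanged if $m$ takes its values in
  $[-\infty,+\infty)$, provided that $m_{a^*(\te)}$ is finite for every $\te$.
  Indeed, these are the only functions that the proof subtracts, and $\eps_n$
  remains well defined in $[0,+\infty]$.
\end{rem}

We recall from \cite{cc} the two principal choices of $a^*$. Neither corollary
is used in the proof of the theorem.

\begin{cor}[Wald, Perlman]
  Let $\Te$ be compact, let (A1) hold, and let $m_{\te^*}\in\rL^1(P^*)$.
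  Suppose that each $\te\neq\te^*$ has a neighborhood on which $m$ is bounded
  above by an integrable function, and satisfies $P^*m_\te<P^*m_{\te^*}$. Then
  \eqref{eq:ame} implies strong consistency.
\end{cor}

\begin{proof}
  The constant map $a^*\equiv\te^*$ satisfies (A2).
\end{proof}

\begin{cor}[Wang, Pfanzagl]
  Let $\Te$ be a compact convex subset of a topological vector space. Let
  $f_\te:\cX\to[0,+\infty)$ be measurable functions with $\int f_\te\,dQ\leq1$
  for some measure $Q$, and such that $f_\te\,dQ=dP^*$ if and only if
  $\te=\te^*$. Suppose that $\te\mapsto f_\te(x)$ is continuous and concave
  for $Q$-almost every $x$. Then, for $m_\te:=\log f_\te$, \eqref{eq:ame}
  implies strong consistency.
\end{cor}

\begin{proof}
  We use a familiar computation for convex classes of densities, see for
  instance \cite[Chapter 4]{geer}. Restrict $\cX$ to a set of full
  $P^*$-measure on which $f_{\te^*}>0$ and on which continuity and concavity
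  hold. Take $a^*(\te):=(\te+\te^*)/2$. Then
  $f_{a^*(\te)}\geq(f_\te+f_{\te^*})/2>0$, so Remark \ref{rm:infinite}
  applies. The inequality $\log u\leq u-1$ gives
  $$
  m_\te-m_{a^*(\te)}\leq\frac{f_\te-f_{\te^*}}{f_\te+f_{\te^*}}\leq1.
  $$
  Integrating over the original space, with $0/0:=0$, we get for
  $\te\neq\te^*$
  $$
  P^*\frac{f_\te-f_{\te^*}}{f_\te+f_{\te^*}}
  =\frac12\int(f_\te-f_{\te^*})\,dQ
  -\frac12\int\frac{(f_\te-f_{\te^*})^2}{f_\te+f_{\te^*}}\,dQ<0.
  $$
  Hence (A2) holds with $V=\Te$ and $H=1$.
\end{proof}

\section{Proof of the main result}\label{se:proof}

Apart from elementary topology, we use only monotone convergence and
Kolmogorov's strong law for one function at a time: if $Z$ is measurable and
$Z^+$ is integrable, then $\dP_nZ\to P^*Z$ a.s. The case $P^*Z=-\infty$
follows from the integrable case, applied to $\max(Z,-k)$ for $k=1,2,\ldots$

\begin{proof}[Proof of Theorem \ref{th:main}]
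  After removing a null set from $\cX$, we may assume that
  $g_\te(x):=m_\te(x)-m_{a^*(\te)}(x)$ is continuous in $\te$ for every $x$.
  Fix a countable base of nonempty open subsets of $\Te$. For $U$ in this
  base, $g_U:=\sup_{\te\in U}g_\te$ is measurable, being also the supremum
  over a countable dense subset of $U$. Call $U$ \emph{negative} if $g_U^+$ is
  integrable and $P^*g_U<0$.

  Every $\te\neq\te^*$ belongs to a negative set. Indeed, take $V$ and $H$
  from (A2), and basic sets $V\supset U_1\supset U_2\supset\cdots$ forming a
  local base at $\te$. Then $H\geq g_{U_k}\searrow g_\te$ a.e., so
  $P^*g_{U_k}\searrow P^*g_\te<0$ by monotone convergence.

  If $U$ is negative and $\hte_n\in U$, then
  \begin{equation}\label{eq:key}
    \dP_ng_U\;\geq\;M_n(\hte_n)-M_n(a^*(\hte_n))\;\geq\;-\eps_n.
  \end{equation}
  But $\dP_ng_U\to P^*g_U<0$ and $\eps_n\to0$ a.s. Hence, a.s., each of the
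  countably many negative sets contains $\hte_n$ for only finitely many $n$.
  The sequence $(\hte_n)$ then has no cluster point other than $\te^*$, and
  since $\Te$ is compact, it converges to $\te^*$.
\end{proof}

\begin{rem}[Comparison with earlier proofs]\label{rm:compare}
  The first two paragraphs above are the local part of Wald's method, which
  appears in \cite{cc} as well. The third paragraph replaces everything else.
  \begin{itemize}
  \item In \cite{cc}, it replaces all three lemmas: the reformulation of
    \eqref{eq:ame} by arbitrary sequences, the separation criterion, and the
    passage from local to global separation.
  \item The textbook form of the covering argument \cite{ferguson,vdv} can be
    run on $g$, and does without the first two of these lemmas. To obtain
    almost sure convergence, it still has to fix a neighborhood of $\te^*$,
    cover its complement by finitely many sets, exchange a limit with a
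    maximum to get a uniform gap, compare this gap with $\eps_n$, and repeat
    along a local base at $\te^*$. Here no neighborhood of $\te^*$ is chosen,
    and the bounds for different sets are never compared.
  \item The closest argument is one half of the epigraphical law of large
    numbers, proved in \cite{rw} by applying the strong law to extrema over a
    countable family of balls. For $g$, that half would say that a.s.\
    $\limsup_n\dP_ng_{\te_n}\leq P^*g_\te$ for all $\te\neq\te^*$ and all
    sequences $\te_n\to\te$. A further step then transfers this to convergent
    subsequences of the estimator. Inequality \eqref{eq:key} makes both the
    functional limit theorem and the transfer unnecessary, since the sign of
    one number $P^*g_U$ already excludes all of $U$.
  \end{itemize}
\end{rem}

\begin{rem}[Role of the hypotheses]
  Compactness enters only in the last clause of the proof. Without it,
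  $\te^*$ is still a.s.\ the only possible cluster point. Independence enters
  only through the scalar strong law, so by Birkhoff's ergodic theorem the
  same proof covers stationary ergodic observations.
\end{rem}

\begin{rem}[About the strong law]
  No proof can get by with less than the scalar strong law, because this law
  is the case of a parameter space with two points. For $Z\in\rL^1(P^*)$ and
  $\delta>0$, take $\Te=\{0,1\}$, $\te^*=0$, $a^*\equiv0$, $m_0=0$ and
  $m_1=Z-P^*Z-\delta$. Consistency of an exact maximizer gives
  $\dP_nZ\leq P^*Z+\delta$ for all large $n$, a.s. Applying this to $\pm Z$
  and $\delta=1/k$ yields $\dP_nZ\to P^*Z$ a.s.
\end{rem}

\end{document}
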